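# THE LIMITING EDGE SET OF THE HALF-QUADRATIC TOTAL VARIATION MODEL FOR CONVEX SHAPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The half-quadratic model of Wang, Yang, Yin and Zhang replaces the gradient in the isotropic total variation (TV) by an auxiliary field, whose support acts as an edge set. We ask where this set goes as the penalty parameter tends to infinity. We answer the question for denoising, in the continuous plane, the indicator of a convex shape of bounded curvature, when the fidelity parameter is large enough that the whole shape survives. The edge sets converge in the Hausdorff metric, and the limit is the edge set of the TV solution only if the shape is a disc. For every other such shape, the limit contains two halos of positive area, on each of which the TV solution is constant. The inner halo is determined by the optimal transport map from a disc onto the inner Cheeger set. The outer halo is determined by a conformal map built from the support function. The area of the edges lying outside the shape converges to an explicit number between one third of the isoperimetric deficit and the whole deficit. We also show that false edges persist on fine pixel grids, and we extend the results on the outer halo to a class of nonconvex, textured objects.

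**Key words.** Half-quadratic, isotropic total variation, edge set, Cheeger set, optimal transport, conformal map

**AMS subject classifications.** 68U10, 49Q20, 49Q22, 35R35, 74C05

## 1. Introduction

In this paper, we determine which edges are detected by the quadratic penalty approximation of TV denoising [17] when the penalty becomes large. For an $n\times n$ image $f$, the model of Wang, Yang, Yin and Zhang [21], with the identity as blurring operator, is

$$\min_{\mathbf w,u}\ \sum_i\|\mathbf w_i\|+\frac\beta2\sum_i\|\mathbf w_i-D_iu\|^2+\frac\mu2\|u-f\|^2, \tag{1.1}$$

where $D_iu\in\mathbb R^2$ is the periodic forward difference gradient at pixel $i$. As $\beta\to\infty$, the minimizing image tends to the TV solution $u^*$.

The edge set $I_1=\{i:\mathbf w_i\ne0\}$ of the minimizer is central to the analysis in [21]. Apart from pixels exactly at the shrinkage threshold, it indexes the submatrix that controls the linear rate, and its complement is where the iterates converge finitely. It is suggested in passing in [21, Section 2.2] that $I_1$ tends to $I_1^*=\{i:D_iu^*\neq0\}$. We ask what the limit actually is.

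The question is geometric, so we study it mainly in the plane. For $f\in L^2(\mathbb R^2)$, let $u^*$ solve

$$\min_u\ |Du|(\mathbb R^2)+\frac\mu2\|u-f\|^2, \tag{1.2}$$

and let $(u_\beta,w_\beta)$ solve

$$\min_{u,w}\ J_\beta(u,w)\triangleq|w|(\mathbb R^2)+\frac\beta2\|w-Du\|^2+\frac\mu2\|u-f\|^2. \tag{1.3}$$

Here $u\in L^2$, and $w$ is a finite vector measure with $w-Du\in L^2$. The direct method gives a minimizer of (1.3), which is unique by strict convexity in $(u,w-Du)$. The counterparts of $I_1$ and $I_1^*$ are

$$E_\beta\triangleq\operatorname{supp}w_\beta,\qquad E^*\triangleq\operatorname{supp}Du^*.$$

Let $f$ be the indicator of a convex body $C$ of bounded curvature, and let $\mu$ be large (Assumption 1 below). We will show that $E_\beta$ converges to

$$E_\infty\triangleq\mathbb R^2\setminus(U_{\rm in}\cup U_{\rm out}),\qquad U_{\rm in}\triangleq\{p+T(p):|p|<r\},\qquad U_{\rm out}\triangleq\{X(\zeta):|\zeta|>1\}. \tag{1.4}$$

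In this formula $1/r$ is the Cheeger constant of $C$, and $T$ is the optimal transport map from the disc of radius $r$ onto the inner parallel set of $C$ at distance $r$. The map $X$ is read off from the Fourier series of the support function $h$ of $C$:

$$h(\theta)=c_0+\operatorname{Re}\sum_{k\ge1}c_ke^{-ik\theta},\qquad X(\zeta)\triangleq\sum_{k\ge0}c_k\zeta^{1-k}. \tag{1.5}$$

**1.1. Notation.** We identify $\mathbb R^2$ with $\mathbb C$ and write $e_\theta=e^{i\theta}$, $a^\perp=ia$ and $\operatorname{curl}p=\partial_1p_2-\partial_2p_1$. The open disc of radius $s$ about the origin is $B_s$, and $\mathcal P$ is the projection onto $\overline B_1$. Area, perimeter and outer unit normal are denoted by $|\cdot|$, $\operatorname{Per}$ and $\nu$. In particular, $c_0=\operatorname{Per}(C)/2\pi$. Except on the pixel grid, $\|\cdot\|$ is the norm of $L^2(\mathbb R^2)$.

**1.2. Existing results on edge sets.** Eliminating $w$ from (1.3) gives the Huber-TV model, which is a Tikhonov regularization of the dual of (1.2); see [13]. Valkonen [19] proved that this model creates no new jumps. Chen, Rao, Tonegawa and Wunderli [11] proved partial regularity in the region below the threshold. The images obtained at intermediate values of $\beta$ are examined numerically in [20]. None of these works locates $\operatorname{supp}w_\beta$.

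The closest result is due to Chambolle, Duval, Peyré and Poon [10]. They study $\operatorname{supp}Du^*$ as the noise and $1/\mu$ vanish, using the dual certificate whose *divergence* has least norm. For calibrable shapes they prove that the edges concentrate on the boundary. The penalty limit selects the dual *field* of least norm instead, and we will see that concentration then fails.

**1.3. Contributions.** Under Assumption 1, we prove the following.

1. The sets $E_\beta$ converge to (1.4) in the Hausdorff metric, and $E_\infty=E^*$ if and only if $C$ is a disc (Theorem 3.3). To our knowledge, neither this limit nor the underlying link between calibrations of least norm and optimal transport has been described before.

2. The false edges outside $C$ converge in measure, and their area tends to $\frac\pi2\sum_{k\ge2}(k-1)^2|c_k|^2$. This number is within a factor of three of the isoperimetric deficit (Theorem 3.4).

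3. If $C$ is not a disc, the set $I_1$ of the suitably scaled model (1.1) does not concentrate on $E^*$, whatever the relative speed at which the mesh size and $1/\beta$ vanish (Theorem 4.2).

For a class of connected textured objects, we also show that the limit outside the convex hull depends only on that hull (Theorem 5.1).

**1.4. Organization.** Section 2 constructs the limiting dual field, proves its optimality, and discusses related work. Section 3 contains the convergence analysis. Section 4 returns to the pixel grid, Section 5 treats nonconvex objects, and Section 6 concludes.

## 2. The limit field, optimality and related works

We construct a continuous field $z$ with $|z|\le1$ and $\operatorname{div}z=\mu(f-u^*)$ in three pieces.

To join the pieces we use a classical removability fact. If a continuous field has divergence $g\in L^\infty$ away from finitely many rectifiable curves, then it has divergence $g$ everywhere. Indeed, divide any square into squares of side $\epsilon$. Only $O(1/\epsilon)$ of them meet the curves, and for each of these the flux and the integral of $g$ are both $o(\epsilon)$.

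**2.1. The TV solution.** Let $C$ be a compact convex set with nonempty interior, and put

$$Q_s\triangleq\{x:x+\overline B_s\subset C\},\qquad C_s\triangleq Q_s+\overline B_s.$$

By [14], there is a unique $r>0$ with $|Q_r|=\pi r^2$, and $C_r$ is the Cheeger set of $C$, with $r=|C_r|/\operatorname{Per}(C_r)$. We write $Q=Q_r$ and $G=C_r$. By [1] (see also [10]), the solution of (1.2) for $f=1_C$ is

$$u^*=\Big(1-\frac1{\mu\rho}\Big)_+1_C,\qquad \rho(x)\triangleq\max\{s\in[0,r]:x\in C_s\}. \tag{2.1}$$

**Assumption 1.** *$f=1_C$, and $C=C_{s_0}$ for some $s_0$ with $1/\mu<s_0\le r$.*

This holds for every convex body with $C^{1,1}$ boundary once $\mu$ is large. We assume it through Section 4.

The set $\{(x,s):x\in C_s\}$ is convex. Hence $\rho$ is concave, and $C_s$ depends continuously on $s\in[s_0,r]$. By (2.1), $u^*$ is constant on $G$, jumps along all of $\partial C$, and has a nonzero gradient a.e. in $\operatorname{int}C\setminus G$. Therefore

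$$E^*=C\setminus\operatorname{int}G=\bigcup_{s_0\le s\le r}\partial C_s.$$

All these $C^1$ curves pass through any point at which $G$ touches $\partial C$.

On $\partial C_s$, let $z$ be the outer normal of $C_s$. This defines $z$ unambiguously on $E^*$ because the sets $C_s$ are nested. The field is continuous because limits of supporting lines are supporting lines. In $\operatorname{int}C\setminus G$ we have $z=-\nabla u^*/|\nabla u^*|$ a.e., so the Euler–Lagrange equation of (1.2) gives $\operatorname{div}z=\mu(f-u^*)$ there.

**2.2. A transport map.** Since $|Q|=|B_r|$, there is a unique gradient of a convex function, $T$, carrying Lebesgue measure on $B_r$ to Lebesgue measure on $Q$ [7]. Both sets are convex, so Caffarelli's theorems [8, 9] apply. They say that $T$ is a homeomorphism of $\overline B_r$ onto $Q$, smooth in $B_r$ with $\det DT=1$, and that $T^{-1}=\nabla\varphi$ for a strictly convex $\varphi\in C^1(Q)$.

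The map $p\mapsto p+T(p)$ is injective by monotonicity, so $U_{\rm in}$ is a Jordan domain in $G$. We call $H_{\rm in}\triangleq\operatorname{int}G\setminus U_{\rm in}$ the *inner halo*.

**Proposition 2.1.** *There are a continuous field $z$ and a convex function $v$ on $G$ such that*

$$z=\mathcal P(\nabla v)\ \text{a.e.},\qquad \operatorname{div}z=1/r\ \text{in }\operatorname{int}G,\qquad z=\nu\ \text{on }\partial G.$$

*The set $\{|z|<1\}$ is $U_{\rm in}$, and $z$ is smooth there. The field is not curl-free near any point of $H_{\rm in}$. The set $H_{\rm in}$ is empty if $C$ is a disc, and has nonempty interior otherwise.*

*Proof.* By scaling, take $r=1$. For $x\in G$, let

$$v(x)\triangleq\min\{\varphi(y)+\tfrac12|x-y|^2:\ y\in Q,\ |x-y|\le1\}.$$

Let $y(x)$ be the unique minimizer and put $z(x)=x-y(x)$. The function $v$ is an infimal convolution of convex functions. Thus it is convex, and every $\xi\in\partial v(x)$ satisfies

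$$z(x)=\mathcal P(\xi),\qquad y(x)\ \text{maximizes }\ \xi\cdot y-\varphi(y)\ \text{ over }Q. \tag{2.2}$$

The first relation shows that $z$ is continuous in $\operatorname{int}G$. A point $x\in\partial G$ has only one decomposition in $Q+\overline B_1$, and its second term is $\nu(x)$. By compactness, $z$ is continuous up to $\partial G$ and equals $\nu$ there.

If $x=p+T(p)$ with $|p|<1$, then $T(p)$ is a feasible stationary point in the definition of $v$, so $z(x)=p$. In particular, $z$ is smooth on $U_{\rm in}$. Conversely, if $|z(x)|<1$, then (2.2) gives $\xi=z$ and $y=T(z)$, so $x\in U_{\rm in}$. If $y(x)\in\operatorname{int}Q$, then $\xi=T^{-1}(y)\in B_1$, and again $x\in U_{\rm in}$. Hence

$$|z|=1\quad\text{and}\quad y\in\partial Q\qquad\text{on }H_{\rm in}. \tag{2.3}$$

For two points $x,x'\in\operatorname{int}G$, (2.2) yields

$$|z-z'|^2\le(\xi-\xi')\cdot(z-z')\le(\xi-\xi')\cdot(x-x').$$

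The gradient of a convex function has locally bounded variation. So the difference quotients of $z$ are bounded in $L^2_{\rm loc}$, and $z\in H^1_{\rm loc}(\operatorname{int}G)$.

On $U_{\rm in}$ we have $y=T\circ z$, and hence $\det Dy=\det Dz$. On $H_{\rm in}$ both determinants vanish a.e., by (2.3) and the area formula. Since

$$\det Dy=\det(I-Dz)=1-\operatorname{div}z+\det Dz,$$

we obtain $\operatorname{div}z=1$.

By the Jordan curve theorem, the open set $\operatorname{int}G\setminus\overline U_{\rm in}$ is dense in $H_{\rm in}$. If $z$ were curl-free on a disc in this set, it would be harmonic and of unit length there. It would then be constant, contradicting $\operatorname{div}z=1$.

If $C$ is a disc, then $T$ is a translation and $H_{\rm in}=\emptyset$. Conversely, suppose that $H_{\rm in}=\emptyset$. Then $v\in C^1(G)$, $\Delta v=1$, and $\nabla v=\nu$ on $\partial G$, so that both $v$ and $|\nabla v|$ are constant on $\partial G$. Serrin's theorem [18], in the form of [12] that needs no boundary smoothness, says that $G$ is then a disc. So is $Q$. Every point of $\partial Q$ is at distance $r$ from $\partial C$, whence $\partial G\subset\partial C$ and $C=G$. $\square$

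Since $\det(I+DT)\ge4$, we also have $|H_{\rm in}|\le|G|-4\pi r^2=|G|\,\big(1-4\pi|G|/\operatorname{Per}(G)^2\big)$.

**2.3. A conformal map.** This subsection uses only that $C$ is a convex body with $C^1$ boundary. The function $h(\theta)=\max_{a\in C}a\cdot e_\theta$ is Lipschitz, so $\sum k^2|c_k|^2<\infty$. Hence $X$ is continuous on $\{|\zeta|\ge1\}$, the curve $\Gamma=X(\partial B_1)$ is rectifiable, and

$$X(e_\theta)=h(\theta)e_\theta+\tilde h(\theta)e_\theta^\perp,\qquad \tilde h(\theta)\triangleq\operatorname{Im}\sum_{k\ge1}c_ke^{-ik\theta}.$$

We call $H_{\rm out}\triangleq\mathbb R^2\setminus(C\cup U_{\rm out})$ the *outer halo*.

**Proposition 2.2.** *The map $X$ is injective on $\{|\zeta|>1\}$, its image $U_{\rm out}$ is disjoint from $C$, and*

$$|H_{\rm out}|=\frac\pi2\sum_{k\ge2}(k-1)^2|c_k|^2. \tag{2.4}$$

*There are a continuous field $z$ on $\mathbb R^2\setminus\operatorname{int}C$ and a locally Lipschitz function $v$ on $\mathbb R^2\setminus C$ such that*

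$$z=\mathcal P(\nabla v)\ \text{a.e.},\qquad\operatorname{div}z=0\ \text{outside }C,\qquad z=\nu\ \text{on }\partial C.$$

*The set $\{|z|<1\}$ is $U_{\rm out}$, and $z$ is smooth there. The field is not curl-free near any point of $H_{\rm out}$. At infinity, $v=c_0\log|x|+{\rm const}+O(|x|^{-1})$ and $z=c_0x/|x|^2+O(|x|^{-2})$.*

*Proof.* We count the zeros of $F_x(\zeta)\triangleq(X(\zeta)-x)/\zeta$ in $\{|\zeta|>1\}$. We have $F_x(\infty)=c_0>0$ and

$$\operatorname{Re}F_x(e_\theta)=h(\theta)-x\cdot e_\theta.$$

If $x\in C$, this real part is nonnegative, so $F_x$ has no zero.

If $x\notin C$, the real part is negative on an arc $(\theta_-(x),\theta_+(x))$, zero at its ends, and positive elsewhere. The ends are the normal angles of the two supporting lines through $x$. Locally, $\theta_+(x)=\frac\pi2+\min_{a\in C}\arg(x-a)$, and there is a similar formula for $\theta_-$. So $\theta_\pm$ are locally Lipschitz. Each is constant along its supporting half-lines, which gives $\operatorname{div}e_{\theta_\pm}=0$.

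Put $\sigma_\pm(x)=\pm\operatorname{Im}F_x(e_{\theta_\pm})$. The integral formula for conjugate functions gives

$$\sigma_++\sigma_-=\frac1{2\pi}\int_{\theta_-}^{\theta_-+2\pi}\frac{\operatorname{Re}F_x(e_\theta)\,\sin\frac{\theta_+-\theta_-}2}{\sin\frac{\theta_--\theta}2\,\sin\frac{\theta_+-\theta}2}\,d\theta>0,$$

because the numerator and denominator have the same sign throughout. This leaves three cases.

- If $\sigma_+$ and $\sigma_-$ are both positive, then $F_x(e_\theta)$ winds once clockwise about $0$, and $F_x$ has exactly one zero.
- If one of them is negative, then both crossings of the imaginary axis lie on the same side of $0$, and there is no zero.
- If one of them vanishes, then moving $x$ toward $C$ along the corresponding supporting line makes it negative. Since $U_{\rm out}$ is open, $x\notin U_{\rm out}$.

Thus $X$ is injective, and $H_{\rm out}$ is the disjoint union of $\{\sigma_+\le0\}$ and $\{\sigma_-\le0\}$. The open set $H^\circ\triangleq\{\sigma_+<0\}\cup\{\sigma_-<0\}$ is dense in $H_{\rm out}$, and $H_{\rm out}\setminus H^\circ\subset\Gamma$.

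On $\{\sigma_\pm<0\}$ we use the locally bi-Lipschitz coordinates

$$x=h(\theta)e_\theta+te_\theta^\perp,\qquad\theta=\theta_\pm(x). \tag{2.5}$$

For a.e. $\theta$, the variable $t$ runs between $h'(\theta)$, which gives the point of contact with $C$, and $\tilde h(\theta)$. The Jacobian is $\ell\triangleq|t-h'(\theta)|$, and it ranges from $0$ to $\ell_0(\theta)\triangleq|\tilde h(\theta)-h'(\theta)|$. Hence $|H_{\rm out}|=\frac12\int_0^{2\pi}\ell_0^2\,d\theta$. Since $h'-\tilde h=\operatorname{Im}\sum_{k\ge1}(k-1)c_ke^{-ik\theta}$, Parseval's identity gives (2.4).

Let $b(\zeta)=\operatorname{Re}\sum_{k\ge1}(1-1/k)c_k\zeta^{-k}$, and define

$$(z,v)\triangleq\begin{cases}\big(1/\bar\zeta,\ c_0\log|\zeta|+b(\zeta)\big)&\text{at }X(\zeta)\in U_{\rm out},\\ \big(e_{\theta_\pm},\ b(e_{\theta_\pm})\big)&\text{on }\{\sigma_\pm\le0\}.\end{cases}$$

Suppose that $X(\zeta_j)\to x\notin U_{\rm out}$. Every cluster point of $\zeta_j$ is then a zero $e_\theta$ of $F_x$. If $x\in H_{\rm out}$, this forces $\theta=\theta_\pm(x)$ with $\sigma_\pm(x)=0$. If $x\in\partial C$, it forces $e_\theta=\nu(x)$. Also $e_{\theta_\pm}\to\nu$ at $\partial C$. Hence $z$ and $v$ are continuous, and $z$ extends by $\nu$ to $\partial C$.

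On $U_{\rm out}$, $v$ is the real part of a primitive of $X'(\zeta)/\zeta$. So $v$ is harmonic, $\nabla v=z$, and the expansions at infinity hold. On $H^\circ$ we have $\frac d{d\theta}b(e_\theta)=h'-\tilde h$ and $\nabla\theta=e_\theta/(h'-t)$, so

$$\nabla v=(\ell_0/\ell)\,z\quad\text{a.e.}$$

Therefore $v$ is locally Lipschitz outside $C$, and $z=\mathcal P(\nabla v)$. The field is divergence-free off $\Gamma$, and $\Gamma$ is removable. Finally, if $z$ were curl-free on a disc in $H^\circ$, it would be constant there. This is impossible, because its level sets in $H^\circ$ lie on lines. $\square$

**2.4. Optimality conditions.** The three pieces form a continuous field $z$ on $\mathbb R^2$. By removability,

$$|z|\le1,\qquad\operatorname{div}z=\mu(f-u^*),\qquad\{|z|=1\}=E_\infty=E^*\cup H_{\rm in}\cup H_{\rm out}.$$

This field is not square integrable, so we subtract its far field. Fix $R\ge2c_0$ such that $|z|\le1/2$ outside $B_R$, and let $\Lambda(x)=c_0\log\max(|x|,R)$. Then $z-\nabla\Lambda\in L^2$. The next proposition says that $z$ is the dual solution closest to $\nabla\Lambda$.

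**Proposition 2.3.** *Let $\operatorname{div}d=0$ and $|z+d|\le1$. Then $d=\nabla^\perp\psi$ for a Lipschitz function $\psi$ vanishing on $E^*$, and $\int_Gz\cdot d\ge0$. If moreover $d\in L^2$, then*

$$\int_{\mathbb R^2}(z-\nabla\Lambda)\cdot d\ge0. \tag{2.6}$$

*Proof.* The field $d$ is bounded, so it has a Lipschitz stream function $\psi$. Mollify at scale $\epsilon$ and consider the outer parallel curve of $\partial C_s$ at distance $\epsilon$. On this curve, $d_\epsilon\cdot\nu\le1-z_\epsilon\cdot\nu$, and the right side tends to zero uniformly. Hence $\psi$ is monotone around the closed curve $\partial C_s$, and therefore constant on it. These curves cover $E^*$ and have a common point, so we may take $\psi=0$ on $E^*$.

The field

$$d^\epsilon\triangleq d\,1_{\{|\psi|>\epsilon\}}=\nabla^\perp\big(\operatorname{sgn}\psi\,(|\psi|-\epsilon)_+\big)$$

is divergence-free, vanishes near $E^*$, and satisfies $|z+d^\epsilon|\le1$. Since $z=\mathcal P(\nabla v)$, we have $(z-\nabla v)\cdot d^\epsilon\ge0$ a.e. off $E^*$.

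Integration by parts gives $\int_G\nabla v\cdot d^\epsilon=0$. If $d\in L^2$, it also gives $\int_{\mathbb R^2\setminus C}\nabla(v-\Lambda)\cdot d^\epsilon=0$, by the expansion of $v$ at infinity. Letting $\epsilon\to0$ proves both inequalities. $\square$

The dual field of (1.3) is $z_\beta\triangleq\beta(w_\beta-Du_\beta)$.

**Proposition 2.4.** *We have $|z_\beta|\le1$ and $\operatorname{div}z_\beta=\mu(f-u_\beta)$. If $y$ and $\operatorname{div}y$ belong to $L^2$, and $|y|\le\gamma\le1$ with $\gamma$ continuous, then*

$$\beta\int(1-\gamma)\,d|w_\beta|+\int z_\beta\cdot(z_\beta-y)\le\beta\int u_\beta\operatorname{div}(z_\beta-y). \tag{2.7}$$

*Proof.* The first two assertions follow from smooth variations of $w$ and $u$. Differentiating $J_\beta(tu_\beta,tw_\beta)$ at $t=1$ gives

$$\beta|w_\beta|(\mathbb R^2)+\|z_\beta\|^2=\beta\int u_\beta\operatorname{div}z_\beta.$$

Testing $Du_\beta=w_\beta-z_\beta/\beta$ against cut-off mollifications of $y$ gives

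$$\beta\int u_\beta\operatorname{div}y\le\int z_\beta\cdot y+\beta\int\gamma\,d|w_\beta|.$$

Together these yield (2.7). $\square$

**2.5. Related works.** Up to its fidelity term, (1.3) is the scalar Hencky model of perfect plasticity, and $w$ is the plastic strain. The halos are thus plastic zones. The structure of such zones along characteristics is analyzed by Babadjian and Francfort [4].

Several of our tools come from that subject. Using the stress as the independent variable, as in Section 2.3, is the classical hodograph method for anti-plane shear [16, 2]. The $H^1$ estimate in Lemma 3.2 is a scalar version of the standard estimate for the stress [5].

The field on $E^*$ belongs to the known calibrations of convex sets [1, 6]. The set $U_{\rm in}$ is a dilated displacement interpolant in the sense of McCann [15], and $H_{\rm in}$ is the part of $Q+B_r$ discarded in his proof of the Brunn–Minkowski inequality. The passage from $\det DT=1$ to constant divergence is analogous to Bonnet's construction of constant mean curvature surfaces parallel to surfaces of constant Gauss curvature.

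## 3. Convergence analysis

We first prove that the dual fields converge. We then pass from fields to sets, and finally from sets to areas. Throughout this section, $\kappa=\sqrt{\mu/\beta}$ and $\mathcal O=U_{\rm in}\cup(\mathbb R^2\setminus C)$.

**Proposition 3.1.** *As $\beta\to\infty$, we have $z_\beta\to z$ in $L^2_{\rm loc}$, the measures $\beta|w_\beta|$ stay bounded on compact subsets of $\mathcal O$, and*

$$\beta\|u_\beta-u^*\|^2\to\frac{\operatorname{Per}(C)^2}{4\pi\mu}. \tag{3.1}$$

*Proof.* Let $d_0$ be any continuous, compactly supported, divergence-free field with $|z+d_0|\le1$. Enlarge $R$ so that $B_R$ contains its support. With the modified Bessel functions $K_0$ and $K_1$, put

$$\Lambda_\beta(x)\triangleq-\frac{c_0K_0(\kappa\max(|x|,R))}{\kappa RK_1(\kappa R)},\qquad y\triangleq z+d_0+\nabla(\Lambda_\beta-\Lambda).$$

The function $tK_1(t)$ decreases from $1$ to $0$. Hence $\nabla(\Lambda_\beta-\Lambda)$ is continuous, vanishes on $B_R$, is bounded by $c_0/|x|$, and tends to zero locally uniformly. It follows that $y\in L^2$ and $|y|\le1$.

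Set $d=z_\beta-y$ and $g=u_\beta-u^*+\Lambda_\beta/\beta$. Since $\Delta(\Lambda_\beta-\Lambda)=\kappa^2\Lambda_\beta1_{\{|x|>R\}}$,

$$\operatorname{div}d=-\mu g+\kappa^2\Lambda_\beta1_{B_R}.$$

Apply (2.7) with $\gamma=|y|$, and substitute $u_\beta=g+u^*-\Lambda_\beta/\beta$ on its right side. Because $\Lambda_\beta=O(|\log\kappa|)$, the three resulting terms satisfy

$$\beta\int g\operatorname{div}d\le-\frac{\beta\mu}2\|g\|^2+O(\kappa^2\log^2\kappa),\qquad\int u^*\operatorname{div}d\le0,\qquad-\int\Lambda_\beta\operatorname{div}d=\int\nabla\Lambda_\beta\cdot d.$$

The middle inequality follows from $\int u^*\operatorname{div}z_\beta\le|Du^*|(\mathbb R^2)=\mu\int u^*(f-u^*)$. Using $z_\beta-\nabla\Lambda_\beta=d+z+d_0-\nabla\Lambda$, we arrive at

$$\beta\int(1-\gamma)\,d|w_\beta|+\|d\|^2+\frac{\beta\mu}2\|g\|^2\le-\int(z+d_0-\nabla\Lambda)\cdot d+o(1). \tag{3.2}$$

In particular, the left side is bounded.

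First take $d_0=0$. Every weak $L^2$ cluster point $d_\infty$ of $d$ is divergence-free and satisfies $|z+d_\infty|\le1$. By (2.6), the left side of (3.2) tends to zero. This proves $z_\beta\to z$. It also proves (3.1), since $\int_0^\infty tK_0(t)^2dt=1/2$ gives $\|\Lambda_\beta\|^2\sim\pi c_0^2/\kappa^2$.

For the bound on $\beta|w_\beta|$, it suffices by (3.2) to find $d_0$ with $|z+d_0|<1$ on $\mathcal O$. Let $z'=z$ on $C$ and $z'=\frac12(e_{\theta_+}+e_{\theta_-})$ outside $C$. Then $|z'|<1$ on $\mathcal O$. The field $z'-z$ is continuous and divergence-free, so it equals $\nabla^\perp\psi$ for some $\psi\in C^1$. Choose $\chi\in C_c^\infty$ equal to $1$ near $E_\infty$. Then $d_0=\epsilon\nabla^\perp(\chi\psi)$ has the required property for small $\epsilon>0$. $\square$

To differentiate the optimality conditions we need a regularization. Let $(u^\delta,w^\delta)$ minimize $J_\beta+\frac{\beta\delta}2\|\nabla u\|^2$, and put

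$$V=-\beta u^\delta,\qquad Y=\frac1{\max(1,|\nabla V|)},\qquad p=\mathcal P(\nabla V)=Y\nabla V.$$

Then $\beta w^\delta=p-\nabla V$ and $\operatorname{div}(p+\delta\nabla V)=\mu f+\kappa^2V$. The map $\xi\mapsto\mathcal P(\xi)+\delta\xi$ is Lipschitz and strongly monotone, so difference quotients give $V\in H^2(\mathbb R^2)$.

Let $A=I$ where $Y=1$, and $A=Yp^\perp\otimes p^\perp$ where $Y<1$. Each directional derivative $V_k$ satisfies

$$\partial_kp=A\nabla V_k,\qquad\operatorname{div}\big((A+\delta I)\nabla V_k\big)=\kappa^2V_k\quad\text{in }\mathcal O. \tag{3.3}$$

**Lemma 3.2.** *For fixed $\beta$, $w^\delta\to w_\beta$ weakly as measures when $\delta\to0$. There are numbers $\delta(\beta)\to0$ such that the following hold as $\beta\to\infty$, uniformly for $0<\delta\le\delta(\beta)$:*

1. *$u^\delta\to u^*$ in $L^2$ and $p\to z$ in $L^2_{\rm loc}$;*
2. *$p$ is bounded in $H^1_{\rm loc}(\mathcal O)$, and $\delta D^2V\to0$ in $L^2_{\rm loc}(\mathcal O)$;*
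3. *$\int_{H_{\rm out}\setminus E_\beta}(1-Y)\to0$.*

*Proof.* Fix $\beta$ and let $\delta\to0$. By mollification and cut-off, the infimum of $J_\beta$ over smooth compactly supported pairs equals its minimum. Hence $(u^\delta,w^\delta)$ is a minimizing family for $J_\beta$, and $\delta\|\nabla V\|^2\to0$.

The parallelogram law gives $u^\delta\to u_\beta$ and $p\to z_\beta$ in $L^2$. Thus $w^\delta\to w_\beta$ weakly, with convergence of the total masses. Consequently, $\limsup|w^\delta|(N)\le|w_\beta|(N)$ for every compact set $N$. Since $1-Y\le\min(1,\beta|w^\delta|)$, the integral in item 3 tends to zero.

Next, test (3.3) with $\chi^2V_k$, where $\chi\in C_c^\infty(\mathcal O)$, and sum over the two coordinate directions. Using $|A\xi|^2\le A\xi\cdot\xi$ and $A\le YI$, we get

$$\int\chi^2\big(|Dp|^2+\delta|D^2V|^2\big)\le4\int|\nabla\chi|^2\big(1+\beta|w^\delta|+\delta|\nabla V|^2\big).$$

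All three items now follow from Proposition 3.1, by choosing $\delta(\beta)$ diagonally along a compact exhaustion of $\mathcal O$. $\square$

**Theorem 3.3 (Limit of the edge sets).** *Under Assumption 1, $E_\beta\to E_\infty$ in the Hausdorff metric as $\beta\to\infty$. If $C$ is a disc, then $E_\infty=E^*$. Otherwise, both $H_{\rm in}$ and $H_{\rm out}$ have positive area.*

*Proof.* Suppose that an open disc misses $E_\beta$ along a sequence $\beta\to\infty$. On this disc, $z_\beta=-\beta\nabla u_\beta$ and $|\nabla u_\beta|\le1/\beta$. By Proposition 3.1, $z$ is curl-free and $u^*$ is constant there. By Propositions 2.1 and 2.2, the disc misses $E_\infty$.

For the opposite direction, we show that each point of $U_{\rm in}\cup U_{\rm out}\cup\{\infty\}$ has a neighborhood that misses $E_\beta$ for all large $\beta$. Surround the point by a closed annulus $N\subset U_{\rm in}\cup U_{\rm out}$, taken small for a finite point and large for $\infty$. Let $S_t$ be its concentric circles. The one-dimensional Sobolev inequality and Lemma 3.2 give

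$$\int\max_{S_t}|p-z|^2\,dt\le{\rm const}\cdot\|p-z\|_{L^2(N)}\|p-z\|_{H^1(N)}\to0.$$

Fix $\lambda$ with $\max_N|z|<\lambda<1$. For all large $\beta$ and all $\delta\le\delta(\beta)$, there is a circle $S_t$ on which $|p|\le\lambda$, and hence $|\nabla V|\le\lambda$, in the sense of traces.

Test (3.3) with $(V_k-\lambda)_+$ on the side of $S_t$ containing the given point. This gives $V_k\le\lambda$ there, for every direction. Hence $w^\delta=0$ on a neighborhood that does not depend on $\beta$ or $\delta$. Letting $\delta\to0$ shows that $w_\beta=0$ on it.

Hausdorff convergence follows by compactness. The remaining assertions follow from Proposition 2.1 and (2.4), since $c_k=0$ for all $k\ge2$ exactly when $C$ is a disc. $\square$

Hausdorff convergence would still allow the false edges to form a fine net of vanishing area. We now show that they fill the outer halo.

**Theorem 3.4 (Area of the false edges).** *Under Assumption 1, the area of the symmetric difference of $E_\beta\setminus C$ and $H_{\rm out}$ tends to zero. Consequently, with $\mathcal D\triangleq\operatorname{Per}(C)^2/4\pi-|C|$,*

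$$\frac{\mathcal D}3\le\lim_{\beta\to\infty}|E_\beta\setminus C|=\frac\pi2\sum_{k\ge2}(k-1)^2|c_k|^2\le\mathcal D. \tag{3.4}$$

*Proof.* Theorem 3.3 gives $|E_\beta\setminus E_\infty|\to0$, so we must show that $|H^\circ\setminus E_\beta|\to0$. We work in $H^\circ$ with $\delta=\delta(\beta)$, fix $\alpha\ge1$, and write $\omega=\operatorname{curl}p$. From $Y^\alpha p=Y^{\alpha+1}\nabla V$ we obtain

$$\operatorname{div}(Y^\alpha p^\perp)=-(\alpha+1)Y^\alpha\omega. \tag{3.5}$$

For a second relation, multiply (3.3) by $Y^\alpha p_k\in H^1_{\rm loc}\cap L^\infty$ and sum over $k$. Since $(p\cdot\nabla)p=\frac12\nabla|p|^2+\omega p^\perp$ and $Y^\alpha\nabla|p|^2=\nabla|p|^2$, this gives

$$\operatorname{div}\Big(\tfrac12\nabla|p|^2+Y^\alpha\omega p^\perp+\delta Y^\alpha D^2V\,p\Big)=\mathcal B+\kappa^2Y^\alpha p\cdot\nabla V, \tag{3.6}$$

where $\mathcal B\triangleq\sum_k(A+\delta I)\nabla V_k\cdot\nabla(Y^\alpha p_k)$. We claim that, a.e.,

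$$\mathcal B\le(1+\delta)\big((\operatorname{div}p)^2-2\det Dp\big)-\alpha Y^\alpha\omega^2. \tag{3.7}$$

Where $Y=1$, we have $Dp=D^2V$ and $\omega=0$, and both sides equal $(1+\delta)|D^2V|^2$. Where $Y<1$, let $V_{11},V_{12},V_{22}$ be the entries of $D^2V$ in the frame $(p,p^\perp)$. Then $\operatorname{div}p=YV_{22}$, $\omega=YV_{12}$, $\det Dp=0$, and

$$\mathcal B=Y^{\alpha+2}(V_{22}^2-\alpha V_{12}^2)+\delta Y^{\alpha+1}\big(V_{22}^2+(1-\alpha)V_{12}^2-\alpha V_{11}^2\big).$$

This proves (3.7).

Along a subsequence, $Y^\alpha\to m$ weakly-$*$ in $L^\infty(H^\circ)$ and $Y^\alpha\omega\to q$ weakly in $L^2_{\rm loc}(H^\circ)$. The other terms have the following limits.

- By Lemma 3.2, $|p|^2\to1$, $\delta D^2V\to0$ and $\operatorname{div}p=-\mu u^\delta-\delta\Delta V\to0$ in $L^2_{\rm loc}$.
- By weak continuity of the Jacobian, $\det Dp\to\det Dz=0$ in distributions.
- The last term of (3.6) lies between $0$ and $\kappa^2$.

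Moreover, $Y^\alpha\omega^2=(Y^\alpha\omega)^2/Y^\alpha$, and the function $(m,q)\mapsto q^2/m$, with $0/0=0$, is convex and lower semicontinuous. Hence (3.5)–(3.7) imply

$$\operatorname{div}(mz^\perp)=-(\alpha+1)q,\qquad\operatorname{div}(qz^\perp)\le-\alpha q^2/m.$$

In the coordinates (2.5), $z^\perp\cdot\nabla=\partial_t$ and $dx=\ell\,d\theta\,dt$. Test these two relations with products $\phi_1(\theta)\phi_2(t)$, which are Lipschitz functions of $x$. For a.e. $\theta$, the function $M=\ell m$ then satisfies

$$0\le M\le\ell,\qquad M''\ge\frac\alpha{\alpha+1}\,\frac{(M')^2}M\qquad\text{on }0<\ell<\ell_0(\theta),$$

in the sense of distributions. Thus $M$ is convex, and the chain rule shows that $(M+\epsilon)^{1/(\alpha+1)}$ is convex for every $\epsilon>0$. So $M^{1/(\alpha+1)}$ is convex. It tends to $0$ as $\ell\to0$ and is at most $\ell_0^{1/(\alpha+1)}$. Comparison with its chord gives

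$$m\le(\ell/\ell_0)^\alpha.$$

This bound holds for every subsequential limit. By item 3 of Lemma 3.2,

$$\limsup_{\beta\to\infty}|H^\circ\setminus E_\beta|\le\limsup_{\beta\to\infty}\int_{H^\circ}Y^\alpha\le\int_{H^\circ}(\ell/\ell_0)^\alpha=\frac{2|H^\circ|}{\alpha+2}.$$

Letting $\alpha\to\infty$ proves the convergence. Finally, Hurwitz's formula $|C|=\frac12\int_0^{2\pi}(h^2-h'^2)\,d\theta$ gives $\mathcal D=\frac\pi2\sum_{k\ge2}(k^2-1)|c_k|^2$. Since $\frac13\le\frac{k-1}{k+1}<1$ for $k\ge2$, (3.4) follows from (2.4). $\square$

For example, let $C$ be a segment of length $L$ thickened by a disc of radius $s$, and let $\mu>1/r$. Then $C=G$, so $u^*$ is a multiple of $1_C$ and $E^*=\partial C$. For $k\ge2$, the nonzero coefficients have modulus $|c_{2j}|=2L/(\pi(4j^2-1))$. Hence

$$|E_\beta\setminus C|\to\Big(\frac\pi4-\frac2\pi\Big)L^2\approx0.149\,L^2.$$

This limit does not depend on $s$ or $\mu$. For a thin bar, it exceeds the area of the bar by an arbitrarily large factor.

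## 4. The pixel grid

We first observe that $I_1$ need not tend to $I_1^*$ on a fixed grid.

**Proposition 4.1.** *Let $n\ge5$, and let $f$ equal $3/\mu$ at pixel $0$ and vanish elsewhere. Then $I_1^*$ is empty, while $I_1$ is nonempty for all large $\beta$.*

*Proof.* The TV solution is constant if $3(u_0-\bar u)\le\sum_i\|D_iu\|$ for all $u$, where $\bar u$ is the mean. At the two pixels preceding $0$, use $\|(a,b)\|\ge0.8|a|+0.6|b|$, with the larger weight on the difference involving pixel $0$. Elsewhere, use $\|(a,b)\|\ge0.7(|a|+|b|)$.

By the coarea formula for the resulting weighted sum, it is enough to check indicators of proper subsets $S\ni0$. The cut around $\{0\}$ has weight $3$. If $2\le|S|\le n^2-2$, the cut has at least six edges and weight at least $3.6$. If $|S|=n^2-1$, its weight exceeds $3/n^2$. Hence $I_1^*=\emptyset$.

If $I_1=\emptyset$, then $(\beta\sum_iD_i^TD_i+\mu I)u=\mu f$ and $\beta\|D_0u\|\le1$. By symmetry, the four neighbors of pixel $0$ have the same value, so

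$$\beta\|D_0u\|=\frac{\sqrt2}4\,\mu(f_0-u_0).$$

As $\beta\to\infty$, the right side tends to $\frac{3\sqrt2}4(1-n^{-2})>1$. $\square$

The halos show that the discrepancy survives refinement. Let the pixels have side $\eta$ and tile a square of side $n\eta$ centered at the origin. Let $f_i$ be the mean of $1_C$ over pixel $i$. In (1.1), replace $(\beta,\mu)$ by $(\beta/\eta,\mu\eta)$, which is the scaling consistent with (1.3). By *refinement* we mean that $\eta\to0$ and $n\eta\to\infty$.

**Theorem 4.2.** *Under Assumption 1 and with this scaling, the following hold.*

1. *For each $\epsilon>0$ there is $\beta_0$ with this property: for each fixed $\beta\ge\beta_0$, on all sufficiently refined grids, every point of $E_\infty$ is within $\epsilon$ of a pixel of $I_1$.*
2. *If $C$ is not a disc, there is $\epsilon_0>0$ such that $I_1$ contains a pixel at distance at least $\epsilon_0$ from $E^*$ whenever $\max\{1/\beta,\eta,1/(n\eta)\}<\epsilon_0$.*

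*Proof.* Let $u^\eta,f^\eta,w^\eta,z^\eta$ take the values $u_i$, $f_i$, $\mathbf w_i/\eta$, $(\beta/\eta)(\mathbf w_i-D_iu)$ on pixel $i$, and vanish outside the square. The discrete objective, multiplied by $\eta$, equals

$$\int|w^\eta|+\frac1{2\beta}\|z^\eta\|^2+\frac\mu2\|u^\eta-f^\eta\|^2.$$

Fix $\beta$ and refine. Every weak cluster point $(u,w,z')$ satisfies $Du=w-z'/\beta$. Lower semicontinuity, and comparison with samples of smooth compactly supported pairs, show that $(u,w)$ minimizes $J_\beta$. Thus $w^\eta\to w_\beta$ weakly, and every open disc meeting $E_\beta$ eventually meets a pixel of $I_1$. Item 1 follows from Theorem 3.3 and the compactness of $E_\infty$.

Suppose that item 2 fails. Then there is a refining sequence with $\beta\to\infty$ along which $I_1$ eventually avoids each compact subset of $\operatorname{int}G$. The same argument, now with competitors satisfying $\mathbf w_i=D_iu$, shows that $u^\eta\to u^*$ weakly.

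The optimality conditions of (1.1) say that $|z^\eta|\le1$ and that the discrete divergence of $z^\eta$ is $\mu(f^\eta-u^\eta)$. A weak-$*$ cluster point $z'$ therefore satisfies $|z'|\le1$ and $\operatorname{div}z'=\operatorname{div}z$. Off $I_1$, the field $z^\eta$ is a discrete gradient, so $z'$ is a gradient in $\operatorname{int}G$.

Apply Proposition 2.3 to $d=z'-z$. Its stream function vanishes on $\partial G$, so $\int_Gz'\cdot d=0$, while $\int_Gz\cdot d\ge0$. Hence $d=0$ on $G$, and $z$ is curl-free in $\operatorname{int}G$. This contradicts Proposition 2.1. $\square$

## 5. Extensions

The outer halo does not require the object to be convex or of constant intensity.

**Theorem 5.1.** *Let $\Omega$ be a bounded connected open set that is a union of open discs of radius $s$. Let $f\in L^2$ vanish outside $\Omega$ and satisfy $\operatorname{ess\,inf}_\Omega f>2/(\mu s)$. Let $C$ be the closed convex hull of $\Omega$, and let $H_{\rm out}$ be its outer halo. Then $E_\beta\cup C\to H_{\rm out}\cup C$ in the Hausdorff metric, and (3.1) and the conclusions of Theorem 3.4 hold.*

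*Proof.* We have $C=C_s$, so Section 2.3 applies. The comparison principle for (1.2), together with the explicit solution for a disc, gives $u^*\ge0$ everywhere and $u^*\ge t_0>0$ on $\Omega$. Intersection with a convex set does not increase perimeter, so $u^*=0$ outside $C$.

By [10, Section 2.3 and Proposition 3], there is a field $z^*$ with $|z^*|\le1$ and $\operatorname{div}z^*=\mu(f-u^*)$ such that

$$\int_{\{u^*\ge t\}}\operatorname{div}z^*=\operatorname{Per}\{u^*\ge t\}\qquad(t>0).$$

Every line meeting $\operatorname{int}C$ meets the connected set $\Omega$. Crofton's formula therefore bounds the right side below by $\operatorname{Per}(C)$ when $t<t_0$. Since $\operatorname{div}z^*=0$ a.e. on $\{u^*=0\}$, letting $t\to0$ gives $\int_C\operatorname{div}z^*\ge\operatorname{Per}(C)$. By the Gauss–Green formula of [3], the normal trace of $z^*$ on $\partial C$ equals $1$.

We may therefore replace $z^*$ outside $C$ by the field of Proposition 2.2 without changing its divergence. Among all fields bounded by $1$ with this divergence and these exterior values, let $z$ have the least $L^2(C)$ norm.

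Let $d\in L^2$ be divergence-free with $|z+d|\le1$. The first step in the proof of Proposition 2.3 uses continuity of $z$ only from outside the curve, so the stream function of $d$ is constant on $\partial C$. Then $d1_C$ is divergence-free, and minimality gives $\int_Cz\cdot d\ge0$. The exterior part of that proof is unchanged. Hence (2.6) holds.

Now take $\mathcal O=\mathbb R^2\setminus C$. The proof of Proposition 3.1 applies with $\gamma=1$ on $C$ and $\gamma=|y|$ outside $C$, which is a continuous function. The proofs of Lemma 3.2, of Theorem 3.3 outside $C$, and of Theorem 3.4 then apply without change. $\square$

## 6. Concluding remarks

For denoising the convex shapes of Assumption 1, the penalized images converge to the TV solution, but their edge sets converge to its edge set only for a disc. The excess is described inside the shape by optimal transport and outside it by a conformal map. Its outer area measures the isoperimetric deficit to within a factor of three.

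Three questions remain open here. Inside $C$, we proved Hausdorff convergence but not convergence in measure. On the pixel grid, we proved that false edges are present but did not identify the limit of $I_1$ at a fixed mesh size. Finally, we did not treat a nontrivial blurring operator.
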